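# THE COST OF A FEW NONLINEARITIES IN AN OTHERWISE LINEAR/QUADRATIC HJB PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steady-state Hamilton-Jacobi-Bellman (HJB) PDEs over $\mathbb R^n$ which are linear/quadratic except for nonlinear or switching terms acting through $r$ scalar channels. We assume contractive dynamics, a small-gain condition, and fixed bounds on the coefficients and Lipschitz constants. Up to an error $\varepsilon|x|^2$, the solution is then a Riccati quadratic plus the solution of an HJB PDE in $O(r\log(1/\varepsilon))$ variables, whatever $n$ may be. With $M$ modes, a max-plus method attains accuracy $\varepsilon$ on the unit ball using one Riccati equation and $O(n^3)+M\varepsilon^{-O(\min\{n,\,r\log(1/\varepsilon)\})}$ further operations. Under the exponential time hypothesis, no deterministic algorithm improves the order of this exponent in the worst case, either for unrestricted $n$ or for fixed $n$ large relative to $r$. This holds for the value at one point, even if the only nonlinearity is one tabulated $C^{1,\beta}$ function ($\beta<1$) of one variable in the running cost. The order of the reduced dimension, and of the exponent in the number of quadratics, is optimal without any hypothesis.

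**Key words.** Hamilton-Jacobi-Bellman equations, curse-of-dimensionality, max-plus algebra, Riccati equations, Krylov subspaces, computational complexity.

**AMS subject classifications.** 49L20, 49M25, 93C10, 93B11, 68Q17

## 1. Introduction.

Dynamic programming turns a linear/quadratic control problem into a Riccati equation, which can be solved in very high dimension. If one nonlinear term is added, the value function is no longer quadratic, and a grid-based method needs $\varepsilon^{-\Theta(n)}$ points for accuracy $\varepsilon$. McEneaney [12] took this disproportion as motivation for his curse-of-dimensionality-free method. He ended that paper by asking which nonlinearities are tractable, and suggested those which depend on only one variable. Here we determine the worst-case cost of such a nonlinearity, up to a constant in the exponent, under stability assumptions of the type used in [12].

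Max-plus methods, introduced in [4], represent the solution as a maximum of simple functions. The method of [12] treats Hamiltonians which are maxima of $M$ linear/quadratic forms. Its cost is cubic in $n$, but exponential in the number of time-steps. The estimates of McEneaney and Kluberg [13] give $n^3M^{O(\varepsilon^{-3})}$ operations, and Qu [16] obtained $n^3M^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ under an additional assumption. These bounds neither require nor exploit a small number of nonlinear channels. In the other direction, Gaubert, McEneaney and Qu [5] showed that quadratics with a common Hessian need on the order of $\varepsilon^{-n/2}$ terms for a smooth, nondegenerate solution in fixed dimension. That result concerns a particular representation, rather than all algorithms. Switched stability testing is NP-hard [6], but that difficulty is absent here, where a stability margin is given.

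A second approach is to reduce the state dimension before solving the PDE [10], [2], [1]. The error estimates in [1] involve the projection error of the chosen subspace. Reduction of the linear block of a system with a feedback nonlinearity is also well known (cf. [15]). In our setting, however, the control and the quadratic cost may have full rank, so the solution itself need not be close to any function of a few variables.

We outline the main points. The PDE is

$$0=\tfrac12x^\top Dx+(Ax)^\top\nabla V+\tfrac12|\sigma^\top\nabla V|^2+\max_{m\le M}\big\{g^m(Cx)+f^m(Cx)^\top B^\top\nabla V\big\},\tag{1.1}$$

where $B$ has $r$ columns and $C$ has $r$ rows. The contraction, small-gain and boundedness conditions are collected in Assumption Block (A) below. With logarithms to base two, let

$$d_\varepsilon\doteq\min\{n,\ r\log(1/\varepsilon)\},\qquad 0<\varepsilon\le\tfrac12 .$$

First we subtract the Riccati solution of the linear/quadratic part. The remainder is, up to $\varepsilon|x|^2$, the value of a control problem of dimension $O(d_\varepsilon)$ (Theorem 3.4). This is a nonlinear counterpart of the low-rank updating of Riccati solutions by Kressner, Kürschner and Massei [9]. A max-plus iteration then gives a total cost of

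$$\text{one Riccati equation}\ +\ O(n^3)\ +\ M\varepsilon^{-O(d_\varepsilon)}\tag{1.2}$$

on the unit ball (Theorem 4.2). For fixed $r$, the last term is linear in $M$, quasi-polynomial in $1/\varepsilon$, and bounded independently of $n$.

The harder task is to show that the exponent in (1.2) has the right order. We construct a bank of damped oscillators whose control energy encodes a prescribed Toeplitz quadratic form in samples of the output. One function of that output forces each sample toward its own prescribed set. Chinese remaindering then packs a satisfiability problem with about $d_\varepsilon\log(1/\varepsilon)$ variables into this structure, with no logarithmic loss.

Under the exponential time hypothesis, it follows that for some $c>0$, time $O(\varepsilon^{-cn})$ is impossible for each fixed $n\ge r/c$, and time $O(\varepsilon^{-cr\log(1/\varepsilon)})$ is impossible for unrestricted $n$ (Theorem 6.1). The second bound also holds within the switched class of [12], with $r=2$ (Theorem 6.3). Unconditional bounds on the size of a representation are given in Theorem 6.2.

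Thus, in this class, one nonlinearity does bring back the curse-of-dimensionality, but only up to dimension of order $\log(1/\varepsilon)$. The lower bounds are worst-case statements. The nonlinearity is part of the input, and its number of pieces, or of modes, grows as a small power of $1/\varepsilon$.

Section 2 gives the problem class. The reduction is obtained in Section 3 and the algorithm in Section 4. The hard problems are constructed in Section 5, and the lower bounds follow in Section 6. Section 7 lists some remaining questions. Two technical proofs are placed in appendices.

## 2. Problem class and basic estimates.

Let $\mathcal M=\{1,\dots,M\}$ and $1\le r\le n$. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the norm of $L_2(0,\infty)$. For $w\in L_2((0,\infty);\mathbb R^n)$ and measurable $\mu:[0,\infty)\to\mathcal M$, consider

$$\dot\xi=A\xi+Bf^{\mu_t}(C\xi)+\sigma w,\qquad \xi_0=x\in\mathbb R^n,\tag{2.1}$$

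$$V(x)\doteq\sup_{w,\mu}J(x,w,\mu),\qquad J(x,w,\mu)\doteq\int_0^\infty \ell^{\mu_t}(\xi_t)-\tfrac12|w_t|^2\,dt .\tag{2.2}$$

Here $\ell^m(x)=\frac12x^\top Dx+g^m(Cx)$ with $D$ symmetric, $f^m:\mathbb R^r\to\mathbb R^r$ and $g^m:\mathbb R^r\to\mathbb R$. The corresponding HJB PDE is (1.1), and by its solution we always mean this value function.

Call a vector field $\Phi$ *$a$-contractive* if $(x-x')^\top(\Phi(x)-\Phi(x'))\le-a|x-x'|^2$ for all $x,x'$.

**Assumption Block (A).** There are positive constants $c_A,c_\sigma,c_D,\kappa$ with $c_Dc_\sigma^2<c_A^2$ such that, for all $m$:

- The fields $Ax$ and $Ax+Bf^m(Cx)$ are $c_A$-contractive.
- $|A|\le\kappa$, $|B|\le1$, $|C|\le1$, $|\sigma|\le c_\sigma$, $|D|\le c_D$, and $\ell^m(x)\le\frac12c_D|x|^2$.
- $f^m(0)=0$, and $f^m$ is $\kappa$-Lipschitz.
- $g^m(0)=0$, and $|g^m(y)-g^m(y')|\le\kappa(|y|+|y'|)|y-y'|$.

Through Section 4, $K$ denotes a positive constant which may change from line to line. It and the $O(\cdot)$ constants depend only on $c_A,c_\sigma,c_D,\kappa$, and never on $n$, $r$ or $M$.

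If the $f^m$ are linear and the $\ell^m$ are positive definite quadratic forms, this is the problem of [12] with a common $\sigma$, into which the attenuation parameter has been absorbed. The additional supremum over finite horizons in [12] makes no difference when $\ell^m\ge0$.

Suppose $\xi,\xi'$ follow the same time-dependent $a$-contractive field, with additive inputs $v,v'$. Then

$$|\xi_t-\xi'_t|\le e^{-at}|\xi_0-\xi_0'|+\int_0^te^{-a(t-s)}|v_s-v'_s|\,ds,\tag{2.3}$$

and so, by Young's inequality,

$$\|\xi-\xi'\|\le(2a)^{-1/2}|\xi_0-\xi'_0|+a^{-1}\|v-v'\|.\tag{2.4}$$

In particular, solutions of (2.1) tend to zero and satisfy $\|\xi\|\le K|x|+(c_\sigma/c_A)\|w\|$. Since $c_Dc_\sigma^2<c_A^2$, one has

$$J(x,w,\mu)\le K|x|^2-\|w\|^2/K,\qquad J(x,0,\mu)\ge-K|x|^2 .\tag{2.5}$$

**Remark 2.1.** By (2.5), only $\|w\|\le K|x|$ is relevant. Suppose two problems satisfy (A), with initial states in the unit ball. If their matrices and initial states differ by at most $\delta$, their $f^m$ by $\delta|y|$, and their $g^m$ by $\delta|y|^2$, then by (2.4) their values differ by at most $K\delta$.

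## 3. Reduction of dimension.

Let $\Sigma\doteq\sigma\sigma^\top$ and $\alpha\doteq(c_A^2-c_Dc_\sigma^2)^{1/2}$.

**Lemma 3.1.** *The equation $A^\top P+PA+D+P\Sigma P=0$ has a symmetric solution with $c_\sigma^2|P|\le c_A-\alpha$. With $F\doteq A+\Sigma P$, the fields $Fx$ and $Fx+Bf^m(Cx)$ are $\alpha$-contractive.*

*Proof.* The number $p=(c_A-\alpha)/c_\sigma^2$ satisfies $c_D+c_\sigma^2p^2=2c_Ap$. Hence the map $P\mapsto\int_0^\infty e^{A^\top t}(D+P\Sigma P)e^{At}dt$ preserves the symmetric matrices of norm at most $p$. Its Lipschitz constant there is at most $c_\sigma^2p/c_A<1$, and its fixed point solves the equation. The last assertion follows from $|\Sigma P|\le c_A-\alpha$. ∎

Define $Gx\doteq(Cx,B^\top Px)\in\mathbb R^{2r}$ and $\rho^m(y,z)\doteq g^m(y)+z^\top f^m(y)$. Then

$$\rho^m(0)=0,\qquad|\rho^m(v)-\rho^m(v')|\le K(|v|+|v'|)|v-v'|.\tag{3.1}$$

With $u\doteq w-\sigma^\top P\xi$, the dynamics become

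$$\dot\xi=F\xi+Bf^{\mu_t}(C\xi)+\sigma u .\tag{3.2}$$

Let $\mathcal I(x,u,\mu)\doteq\int_0^\infty\rho^{\mu_t}(G\xi_t)-\frac12|u_t|^2dt$.

**Lemma 3.2.** *One has $V(x)=\frac12x^\top Px+\sup_{u\in L_2,\mu}\mathcal I(x,u,\mu)$ and $\mathcal I(x,u,\mu)\le K|x|^2-\|u\|^2/K$.*

*Proof.* By (2.4), applied to (2.1) and (3.2), the map $w\mapsto u$ is a bijection of $L_2$, and $\|u\|\le K(|x|+\|w\|)$. The Riccati equation gives

$$\ell^{\mu_t}(\xi)-\tfrac12|w|^2+\tfrac{d}{dt}\big(\tfrac12\xi^\top P\xi\big)=\rho^{\mu_t}(G\xi)-\tfrac12|u|^2 .$$

Integrate, and use (2.5). ∎

The new running cost depends on only $2r$ outputs. For an $n\times d$ matrix $U$ with orthonormal columns, put

$$\bar F=U^\top FU,\quad\bar\sigma=U^\top\sigma,\quad\Phi^m(z)=\bar Fz+U^\top Bf^m(CUz),\quad\bar\rho^m(z)=\rho^m(GUz).$$

The fields $\bar Fz$ and $\Phi^m$ remain $\alpha$-contractive. The reduced problem is

$$\dot\zeta=\Phi^{\mu_t}(\zeta)+\bar\sigma u,\quad\zeta_0=z,\qquad\bar{\mathcal I}(z,u,\mu)\doteq\int_0^\infty\bar\rho^{\mu_t}(\zeta_t)-\tfrac12|u_t|^2dt .\tag{3.3}$$

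Its value is $W(z)\doteq\sup_{u,\mu}\bar{\mathcal I}(z,u,\mu)$, and its HJB PDE, over $\mathbb R^d$, is

$$0=\tfrac12|\bar\sigma^\top\nabla W|^2+\max_m\{\bar\rho^m(z)+\Phi^m(z)^\top\nabla W\}.$$

Let $E(t)\doteq Ge^{Ft}-GUe^{\bar Ft}U^\top$. The next lemma is the usual Krylov moment-matching argument (cf. [17], [3]).

**Lemma 3.3.** *Let the range of $U$ be spanned by the columns of $(F^\top)^iG^\top$, $0\le i<l$. Then for all $x\in\mathbb R^n$ and $v\in L_2$,*

$$\|E(\cdot)x+E*v\|\le Ke^{-l/K}(|x|+\|v\|).\tag{3.4}$$

*Proof.* For $i<l$ one has $GF^i=GF^iUU^\top$, and so by induction $GF^i=GU\bar F^iU^\top$. Taylor's formula and contractivity now give

$$|E(t)|\le2|G|\min\{e^{-\alpha t},\ (|F|t)^l/l!\}.$$

The second entry is at most $e^{-l}$ for $t\le l/(e^2|F|)$, and $|F|\le K$. Consequently $|E(t)|\le Ke^{-l/K}e^{-\alpha t/2}$ for all $t$. Young's inequality yields (3.4). ∎

**Theorem 3.4.** *Assume (A), and let $0<\varepsilon\le\frac12$. Take $U$ as in Lemma 3.3 with $l=\lceil K\log(1/\varepsilon)\rceil$ and $K$ sufficiently large. Then $d\le\min\{n,2rl\}$, and*

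$$\big|V(x)-\tfrac12x^\top Px-W(U^\top x)\big|\le\varepsilon|x|^2\qquad\forall x\in\mathbb R^n.\tag{3.5}$$

*Proof.* Fix $x,u,\mu$. Let $\xi$ solve (3.2), and let $\zeta$ solve (3.3) with $z=U^\top x$. Set $v=Bf^{\mu}(CU\zeta)+\sigma u$. By (2.4), each of $\|\xi\|,\|\zeta\|,\|v\|$ is at most $K(|x|+\|u\|)$.

Let $\hat\xi$ solve the linear equation $d\hat\xi/dt=F\hat\xi+v$, $\hat\xi_0=x$. Then $G\hat\xi-GU\zeta=E(\cdot)x+E*v$. Also, $\hat\xi$ solves (3.2) with the additional input $B[f^\mu(CU\zeta)-f^\mu(C\hat\xi)]$. By (2.4), and then (3.4),

$$\|G\xi-GU\zeta\|\le K\|G\hat\xi-GU\zeta\|\le Ke^{-l/K}(|x|+\|u\|).$$

By (3.1), this implies

$$|\mathcal I(x,u,\mu)-\bar{\mathcal I}(U^\top x,u,\mu)|\le Ke^{-l/K}(|x|+\|u\|)^2 .\tag{3.6}$$

For $l$ larger than a constant, Lemma 3.2 and (3.6) bound both payoffs above by $K|x|^2-\|u\|^2/K$. Both are at least $-K|x|^2$ at $u=0$. Hence both suprema may be restricted to $\|u\|\le K|x|$, and (3.6) gives the result. ∎

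By (3.6), a nearly optimal pair $(u,\mu)$ for the reduced problem also gives a nearly optimal control $w=\sigma^\top P\xi+u$ for the original one. Taking $x=Uz$ in the proof, we find a constant $K_0$ such that

$$\bar{\mathcal I}(z,u,\mu)\le K|z|^2-\|u\|^2/K,\qquad\bar{\mathcal I}(z,0,\mu)\ge-K_0|z|^2 .\tag{3.7}$$

With (2.4) and (3.1), this shows that $W$ is $K$-Lipschitz on the unit ball.

For discretized parabolic equations, $|A|$ grows with $n$. The reduction survives with one more logarithm. The proof is in Appendix A.

**Theorem 3.5.** *In (A), replace $|A|\le\kappa$ by the condition $|\operatorname{Im}v^*Av|\le\kappa|\operatorname{Re}v^*Av|$ for all $v\in\mathbb C^n$. Then (3.5) holds for some $U$ with at most $Kr\log^2(1/\varepsilon)$ columns.*

## 4. The algorithm.

We return to (A). Let $T$ be a large integer, $\tau=T^{-8}$, and $R$ a sufficiently large constant. The steps are as follows.

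1. Compute $P$, $U$ and the reduced matrices. Only $\bar\sigma\bar\sigma^\top$ affects $W$, so replace $\bar\sigma$ by a $d\times d$ factor of this matrix, and take $u\in\mathbb R^d$.
2. Let $[\,\cdot\,]$ denote coordinatewise rounding toward zero to the lattice $(\tau^2/\lceil\sqrt d\,\rceil)\mathbb Z^d$. Let $\mathcal Z$ and $\mathcal U$ be the lattice points of norm at most $R$ and $R/\sqrt\tau$, respectively.
3. For $z,z'\in\mathcal Z$, let $\mathcal B(z,z')$ be the maximum of $\tau(\bar\rho^m(z)-\frac12|u|^2)$ over those $(m,u)\in\mathcal M\times\mathcal U$ with $z'=[z+\tau\Phi^m(z)+\tau\bar\sigma u]$. An empty maximum is $-\infty$.
4. Starting from $a(z)=-K_0|z|^2$, apply the max-plus product $a(z)\leftarrow\max_{z'}\{\mathcal B(z,z')+a(z')\}$ exactly $T/\tau$ times.
5. Return

$$\widehat V(x)=\max_{z\in\mathcal Z,\ |z|\le1}\Big\{\tfrac12x^\top Px-\tfrac{T^2}2|U^\top x-z|^2+a(z)\Big\}.$$

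The error estimate must be uniform in $M$ and $d$. For this we select the modes by the extremal shift rule of Krasovskii and Subbotin [8].

**Lemma 4.1.** *For $z\in\mathcal Z$ with $|z|\le1$, one has $|a(z)-W(z)|\le K/T$.*

*Proof.* Let $W_T$ be the reduced value with horizon $T$ and terminal payoff $-K_0|\zeta_T|^2$. Extending controls by $u=0$ and using (3.7), we see that $W_T\le W$, and that only $\|u\|\le K$ is relevant to $W_T(z)$.

Conversely, any infinite-horizon control with $\|u\|\le K$ has $\|\zeta\|\le K$, so $|\zeta_s|^2\le K/T$ for some $s\le T$. By (3.7), its payoff after time $s$ is at most $K/T$. Using $u=0$ after $s$ earns at least $-K/T$ in the finite-horizon problem. Thus $|W(z)-W_T(z)|\le K/T$, and it remains to compare $a$ with $W_T$.

Take a discrete path $(z_i,m_i,u_i)$ attaining $a(z)$, and apply its controls in (3.3). The linear interpolant of the $z_i$ solves the same equation with a defect bounded by $K\sqrt\tau$. By (2.3), the trajectories stay within $K\sqrt\tau$ of each other. Hence $a(z)\le W_T(z)+KT\sqrt\tau$.

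For the reverse inequality, take $(u,\mu)$ with $\|u\|\le K$ and trajectory $\zeta$. Then $|\zeta_t|\le K$, and $\zeta$ moves by at most $K\sqrt\tau$ in a time-step. Let $u_i$ be the rounded mean of $u$ over the $i$th step, so that $\tau\sum|u_i|^2\le\|u\|^2$. Starting from $z_0=z$, put $e_i=\zeta_{i\tau}-z_i$, choose

$$m_i\in\operatorname*{argmax}_m\{\bar\rho^m(z_i)+T^2e_i^\top\Phi^m(z_i)\},$$

and let $z_{i+1}=[z_i+\tau\Phi^{m_i}(z_i)+\tau\bar\sigma u_i]$. For large $T$ one has $|z_{i+1}|\le(1-\alpha\tau/2)|z_i|+K\tau|u_i|$, and so $|z_i|\le K$. The path is therefore admissible if $R$ is large enough.

With integrals taken over the $i$th step,

$$e_{i+1}-e_i=\int\big(\Phi^{\mu_t}(\zeta_{i\tau})-\Phi^{m_i}(z_i)\big)dt+O(\tau^{3/2}).$$

By the choice of $m_i$, we may replace $m_i$ by $\mu_t$ in bounding the following expression from above. Contractivity then gives

$$\int\big(\bar\rho^{\mu_t}(\zeta_t)-\bar\rho^{m_i}(z_i)\big)dt+\tfrac{T^2}2\big(|e_{i+1}|^2-|e_i|^2\big)\le\tau\big(K|e_i|-\alpha T^2|e_i|^2\big)+KT^2\tau^{3/2}\le K\tau T^{-2}.$$

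Sum over the steps. At $i=T/\tau$, the terminal payoffs differ by at most $K|e_i|\le\frac{T^2}2|e_i|^2+KT^{-2}$. This yields $W_T(z)\le a(z)+K/T$. ∎

**Theorem 4.2.** *Assume (A), and let $0<\varepsilon\le\frac12$. One can compute a maximum $\widehat V$ of at most $\varepsilon^{-Kd_\varepsilon}$ quadratics with $|V-\widehat V|\le\varepsilon$ on the unit ball. The computation uses one algebraic Riccati equation and at most $Kn^3+M\varepsilon^{-Kd_\varepsilon}$ arithmetic operations and evaluations of the $f^m,g^m$.*

*Proof.* Use Theorem 3.4 with $\varepsilon/2$. By Lemma 4.1 and the Lipschitz bound on $W$, every term in step 5 is at most $\frac12x^\top Px+W(U^\top x)+K/T$. The term with $z=[U^\top x]$ is at least $\frac12x^\top Px+W(U^\top x)-K/T$. Hence $T=\lceil K/\varepsilon\rceil$ suffices.

Given $P$, step 1 costs $O(n^3)$ by Gram-Schmidt orthogonalization. Comparison of volumes gives $\#\mathcal Z,\#\mathcal U\le(K\tau^{-5/2})^d$. Since $r\le d_\varepsilon$ and $d\le Kd_\varepsilon$, the remaining steps have the stated cost. ∎

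**Remark 4.3.** Block (A) is invariant under dilation of the state. Thus the same cost gives error $\varepsilon s^2$ on a ball of any radius $s$. In the switched linear/quadratic case, $|x|^2\widehat V(x/|x|)$ has error at most $\varepsilon|x|^2$ for all $x\neq0$.

**Remark 4.4.** For rational matrices and the piecewise polynomial nonlinearities of Section 6, the bit cost is $\varepsilon^{-Kd_\varepsilon}$ times a polynomial in the input length. Indeed, the iteration of Lemma 3.1 converges geometrically, and a rational approximation of $P$ is exact for a nearby $D$, to which Remark 2.1 applies. An orthogonal Krylov basis can then be found exactly. Lastly, the proof of Lemma 4.1 tolerates errors of order $\tau$ in $\Phi^m,\bar\rho^m,\bar\sigma$.

## 5. Construction of hard problems.

We now specialize to

$$0=(Ax)^\top\nabla V+\tfrac12|\sigma^\top\nabla V|^2+\sum_{a=1}^r\phi_a\big((Cx)_a\big).\tag{5.1}$$

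The dynamics are linear and there is no switching. The case $r=1$ contains all the ideas.

Fix $\beta\in(0,1)$ and an odd integer $\nu\ge3$ with $1/\nu<1-\beta$. In Sections 5 and 6, $K$ and the $O(\cdot)$ constants depend only on $\beta$ and $\nu$.

### 5.1. A discrete problem.

By a *formula* we mean a conjunction of clauses with at most three literals each, in which each variable occurs at most three times. By sparsification [7] and variable splitting [18], the exponential time hypothesis (ETH) implies the following: *for some $c_0>0$, no deterministic algorithm decides satisfiability of formulas with $N$ variables in time $O(2^{c_0N})$.*

Time-invariant dynamics lead to Toeplitz matrices, so we need a hard problem of that form. The proof of the next lemma is in Appendix B.

**Lemma 5.1.** *Let $k=q^2$ with $q\ge2$ an integer, and let a formula with $N\ge q^3\log q$ variables be given. In time $2^{O(N/k)}$ one can construct an integer $\Gamma=2^{O(N/k)}$, nonempty sets $S_1,\dots,S_{7k}\subset\{0,\dots,\Gamma\}$, a symmetric Toeplitz matrix $Q$ with zero diagonal, and a diagonal matrix $\Delta$, both with integer entries of modulus at most $\Gamma$, such that*

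$$\mathcal E(s)\doteq s^\top(Q+\Delta)s$$

*has minimum $0$ over $\prod_pS_p$ if the formula is satisfiable, and minimum at least $1$ otherwise.*

By appending sets $\{0\}$, we may take the order of the matrices to be $rL$, with $L=\lceil7k/r\rceil$. We index coordinates by $p=r(j-1)+a$, where $1\le j\le L$ and $1\le a\le r$. By enlarging $\Gamma$, we assume

$$\Gamma\ge\max\{e^L,\,2rL,\,K\}\tag{5.2}$$

with $K$ sufficiently large. The constructions below use only (5.2) and the stated form and size of $S_p,Q,\Delta$. Put

$$\lambda=\Gamma^{-8},\qquad\omega=\Gamma^{-40},\qquad t_j=\lceil8\ln\Gamma\rceil+j .$$

### 5.2. The linear part.

The state is $(\xi^0,\xi^1)$. The first component is uncontrolled, and generates the signal

$$\theta(t)=\theta_0\int_t^\infty e^{-s}\sin^{\nu-1}(\pi s)\,ds .$$

This is $e^{-t}$ times a trigonometric polynomial. Hence $\theta(t)=c_*^\top e^{A_0t}x^0$, where $A_0+I$ is skew-symmetric, of order $\nu$ and norm $\pi(\nu-1)$. With $\theta_0=1/(K\sqrt r)$, we can arrange $|x^0|\le\frac12$ and $|c_*|\le1/(2\sqrt r)$.

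The signal decreases strictly, but is stationary at each integer:

$$\theta(t_j+s)=\theta(t_j)-b_js^\nu+O(|s|^{\nu+1}),\qquad b_j=\theta_0\pi^{\nu-1}e^{-t_j}/\nu,\qquad |s|\le\tfrac12 .$$

The numbers $b_j$, the levels $\theta(t_j)=\theta(0)e^{-t_j}$, and the gaps between these levels are all at least $\Gamma^{-10}$. Also, $|\theta(t_j+s)-\theta(t_j)|\ge b_j|s|^\nu/K$ for $|s|\le\frac12$. By monotonicity,

$$|\theta(t)-\theta(t_j)|\le h\le\Gamma^{-11}\quad\Longrightarrow\quad|t-t_j|\le K(h/b_j)^{1/\nu}.\tag{5.3}$$

The component $\xi^1$ consists of $2L+1$ blocks of length $r$, indexed cyclically from $0$. Let $\mathsf S$ be the shift which replaces block $j$ by block $j+1$. Since the number of blocks is odd, the principal logarithm $\Omega$ of $\mathsf S$ is a real skew-symmetric polynomial in $\mathsf S$, with $|\Omega|\le\pi$.

Write $Q_{ij}$ for the $r\times r$ blocks of $Q$. Let $\mathsf R$ be the symmetric block circulant matrix with

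$$\mathsf R_{ij}=\mathbf 1_{i=j}I-\lambda e^{|i-j|}Q_{ij},\qquad1\le i,j\le L,\tag{5.4}$$

and zero blocks at cyclic distance $L$. It commutes with $\Omega$, and $|\mathsf R-I|\le\lambda\Gamma^3$. We take

$$\dot\xi^1=(\Omega-I)\xi^1+(8\mathsf R)^{1/2}w,\qquad(C\xi)_a=c_*^\top\xi^0+\tfrac12\xi^1_{0,a},$$

where $\xi^1_{0,a}$ is entry $a$ of block $0$. The initial state is $x^*=(x^0,0)$. The dimension is $\nu+r(2L+1)$, and $|C|^2\le\frac12$.

Under the control $w$, output $a$ has the form $\theta+\eta_a$, with $\eta$ linear in $w$. By (2.3) and (2.4), $\sup|\xi^1|$ and $\|\dot\xi^1\|$ are at most $K\|w\|$. Thus

$$|\eta(t)|\le K\|w\|,\qquad|\eta(t)-\eta(t')|\le K\|w\|\,|t-t'|^{1/2}.\tag{5.5}$$

We call $Y_p=\eta_a(t_j)$ the *samples* of $\eta$.

**Lemma 5.2.** *If $|Y|_\infty\le2\Gamma$, the least value of $\|w\|^2$ among controls with samples $Y$ is $|Y|^2+\lambda Y^\top QY+O(\lambda/\Gamma)$.*

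*Proof.* Let $\mathcal G$ be the Gram matrix of the functionals $w\mapsto Y_p$. Since $\mathsf R$ commutes with $\Omega$, its $(i,j)$ block is

$$2\int_0^{\min(t_i,t_j)}e^{2s-t_i-t_j}ds\ \big(\mathsf S^{i-j}\mathsf R\big)_{00}=\big(e^{-|i-j|}-e^{-t_i-t_j}\big)\mathsf R_{ij}.$$

As $e^{-t_j}\le\lambda$, this gives $\mathcal G=I-\lambda Q+O(\lambda^2)$ in norm. Since $|Q|\le\Gamma^2$, one has $\mathcal G^{-1}=I+\lambda Q+O(\lambda^2\Gamma^4)$. The least value is $Y^\top\mathcal G^{-1}Y$, and $|Y|^2\le2\Gamma^3$. ∎

### 5.3. The nonlinearity.

A narrow bump in $\phi_a$ earns little when the output crosses it, and much more when the output is stationary on it. Let $\psi(v)$ be the positive multiple of $(1-v^2)_+^2$ for which

$$\Psi(v)\doteq\int_{\mathbb R}\psi(v-s^\nu)\,ds$$

satisfies $\Psi(0)=1$. This is the convolution of $\psi$ with $|v|^{1/\nu-1}/\nu$. Both factors are even and nonincreasing in $|v|$. Hence

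$$0\le\Psi\le1,\qquad\Psi(v)\le K|v|^{-2/3}.\tag{5.6}$$

Given weights $0\le h_{p,s}\le2\Gamma^4$ and an amplitude $\delta>0$, set $\tau_j=(\delta\omega/b_j)^{1/\nu}$ and

$$\phi_a(y)=\sum_{j=1}^L\sum_{s\in S_p}\frac{\delta^2h_{p,s}}{\tau_j}\,\psi\Big(\frac{y-\theta(t_j)-\delta s}{\delta\omega}\Big).$$

There are at most $\Gamma^2$ bumps altogether.

**Lemma 5.3.** *There is an integer $K_1$, depending only on $\beta,\nu$, such that the following hold for $\delta=\Gamma^{-K_1}$.*

*(i) The bumps of each $\phi_a$ have disjoint supports, $|\phi_a'(y)|\le\Gamma^{-24}|y|$, and $|\phi_a'(y)-\phi_a'(y')|\le\frac12|y-y'|^\beta$.*

*(ii) If $\eta:[0,\infty)\to\mathbb R^r$ has samples $Y$, and its supremum norm and $\frac12$-Hölder constant are at most $\Gamma^{12}$, then*

$$\delta^{-2}\int_0^\infty\sum_a\phi_a(\theta+\delta\eta_a)\,dt=\sum_p\sum_{s\in S_p}h_{p,s}\Psi\Big(\frac{Y_p-s}\omega\Big)+O(\Gamma^{-12}).\tag{5.7}$$

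*The terms with $|Y_p-s|\ge\Gamma^{-13}$ contribute $O(\Gamma^{-12})$ in total.*

*Proof.* The exponents $O(1)$ in this proof do not depend on $K_1$. For large $K_1$, the supports are disjoint and lie in $y\ge\Gamma^{-11}$. The bumps have half-width $\delta\omega$ and height at most $\Gamma^{O(1)}\delta^{2-1/\nu}$. So $|\phi_a'(y)|\le\Gamma^{O(1)}\delta^{1-1/\nu}|y|$, and the $\beta$-Hölder constant of $\phi'_a$ is at most $\Gamma^{O(1)}\delta^{1-1/\nu-\beta}$. Both powers of $\delta$ are positive, which gives (i).

For (ii), compare the two functions of $t$

$$\psi\Big(\frac{\theta(t)-\theta(t_j)+\delta\eta_a(t)-\delta s}{\delta\omega}\Big)\quad\text{and}\quad\psi\Big(\frac{-b_j(t-t_j)^\nu+\delta Y_p-\delta s}{\delta\omega}\Big).$$

Both vanish unless $|t-t_j|\le\Gamma^{O(1)}\delta^{1/\nu}$, the first by (5.3). This interval has length $\Gamma^{O(1)}\tau_j$, and on it the arguments differ by at most $\Gamma^{O(1)}\delta^{1/(2\nu)}$. The integral of the second function is exactly $\tau_j\Psi((Y_p-s)/\omega)$. Since $\psi$ is Lipschitz, the total error in (5.7) is at most $\Gamma^{O(1)}\delta^{1/(2\nu)}$, as required for large $K_1$.

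Finally, by (5.6), the distant terms sum to at most $K\Gamma^2\Gamma^4(\Gamma^{27})^{-2/3}=K\Gamma^{-12}$. ∎

We fix this $\delta$. By (i), the problem satisfies (A), with room to spare, for

$$c_A=\tfrac12,\qquad c_\sigma=3,\qquad c_D=\tfrac1{50},\qquad\kappa=4\nu.\tag{5.8}$$

The weights are now chosen to cancel the term $|Y|^2$ in Lemma 5.2.

**Proposition 5.4.** *Let $h_{p,s}=\Gamma^4+\frac12(1-\lambda\Delta_{pp})s^2$. Then $\delta^{-2}V(x^*)-rL\Gamma^4$ is at least $-\lambda/8$ if $\min\mathcal E=0$, and at most $-3\lambda/8$ if $\min\mathcal E\ge1$.*

*Proof.* Write the control as $\delta w$. Since $\phi_a\ge0$, only controls with nonnegative payoff need be considered. We first show that (5.7) applies to all of them.

By Lemma 5.3(i), such a control satisfies $\|\delta w\|^2\le K\Gamma^{-24}(1+\|\delta w\|^2)$, and so $\|\delta w\|\le K\Gamma^{-12}$. We may therefore use (5.3) and (5.5). They show that the bumps with index $p$ are visited for a total time of at most $K\tau_j((\|w\|+\Gamma)/\omega)^{1/\nu}$. Consequently,

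$$\|w\|^2\le K\Gamma^5\big((\|w\|+\Gamma)\Gamma^{40}\big)^{1/3}.$$

This gives $\|w\|\le K\Gamma^{11}$, and by (5.5), Lemma 5.3(ii) applies.

Suppose some sample $Y_p$ is at distance at least $\Gamma^{-13}$ from $S_p$. Then

$$\delta^{-2}J\le(rL-1)(\Gamma^4+\Gamma^2)+1\le rL\Gamma^4-1 .$$

Otherwise $|Y-s|_\infty<\Gamma^{-13}$ for some $s\in\prod_pS_p$. Replacing $Y$ by $s$ changes the quadratic expression in Lemma 5.2 by $O(\Gamma^{-11})$. Hence

$$\delta^{-2}J\le\sum_ph_{p,s_p}-\tfrac12\big(|s|^2+\lambda s^\top Qs\big)+O(\lambda/\Gamma)=rL\Gamma^4-\tfrac\lambda2\mathcal E(s)+O(\lambda/\Gamma).$$

Conversely, for any $s\in\prod_pS_p$, the least-energy $w$ with samples $s$ has $\|w\|\le K\Gamma^{3/2}$. By (5.7), it attains the last expression to within $O(\lambda/\Gamma)$. Since $\Gamma$ is large, both assertions follow. ∎

## 6. Lower bounds.

An *instance* consists of an accuracy $\varepsilon$, a point $x$ with $|x|\le1$, and a problem (5.1) satisfying (A) with the constants (5.8). The $\phi_a$ are nonnegative, $C^1$ and piecewise polynomial of degree at most four, with $|\phi'_a(y)-\phi'_a(y')|\le|y-y'|^\beta$. All data are rational and listed explicitly, in at most $1/\varepsilon$ bits. To *solve* the instance is to compute $V(x)$ to within $\varepsilon$.

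By Theorem 4.2 and Remark 4.4, all instances can be solved in time $\varepsilon^{-Kd_\varepsilon}$. We now obtain the converse.

**Theorem 6.1.** *Assume ETH, and fix $\beta\in(0,1)$. There is $c>0$ such that, for every $r\ge1$:*

*(a) No deterministic algorithm solves all instances with $r$ channels in time $O(\varepsilon^{-cr\log(1/\varepsilon)})$.*

*(b) For each fixed $n\ge r/c$, no deterministic algorithm solves all such instances of dimension $n$ in time $O(\varepsilon^{-cn})$.*

*Proof.* Take a formula with $N$ variables, where $N$ is large in terms of $r$, and let $k$ be as in Lemma 5.1. Section 5 gives a problem of dimension at most $\nu+14k+3r$, with $\log\Gamma\le K(N/k+k/r)$.

Round the matrices, the point $x^*$, and the centers, widths and heights of the bumps to $K\log\Gamma$ bits. This takes time $\Gamma^{O(1)}$. For large $K$ it preserves the conditions on an instance, and by Remark 2.1 it changes the value by at most $\lambda\delta^2/20$. By Proposition 5.4, any accuracy $\varepsilon\le\lambda\delta^2/20$ then decides satisfiability. We can choose such an $\varepsilon$ so that the construction time and input length are at most $1/\varepsilon$, while

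$$\log(1/\varepsilon)\le K_2(N/k+k/r)\tag{6.1}$$

with $K_2$ independent of $r$.

For (a), take $q=\lfloor(rN)^{1/4}\rfloor$, which is admissible for large $N$. Then $\log(1/\varepsilon)\le3K_2\sqrt{N/r}$. The supposed algorithm decides the formula in time $O(2^{9cK_2^2N})$, which contradicts ETH if $9cK_2^2\le c_0$.

For (b), take the largest square $k$ with $\nu+14k+3r\le n$, and add decoupled stable coordinates to reach dimension $n$. If $c$ is small, then $k\ge\max\{4,n/100\}$. For large $N$, (6.1) gives $\log(1/\varepsilon)\le200K_2N/n$. As $1/n\le c$, the formula is decided in time $O(2^{200cK_2N})$, which is again a contradiction for small $c$. ∎

The next result needs no complexity hypothesis. It allows quadratics with arbitrary Hessians, and so applies to every pruning rule.

**Theorem 6.2.** *There is $c>0$ with the following property. For every $r$, every $n\ge r/c$, and every $\varepsilon$ sufficiently small in terms of $r$, some problem (5.1) of dimension $n$ satisfies (A) with (5.8), and is such that:*

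*(a) Any maximum of quadratic polynomials within $\varepsilon$ of $V$ on the unit ball has at least $\varepsilon^{-cd_\varepsilon}$ terms.*

*(b) If a quadratic polynomial plus a function of $d$ linear forms is within $\varepsilon$ of $V$ on the unit ball, then $d\ge cd_\varepsilon$.*

*Proof.* Let $\Gamma$ be the largest integer with $\Gamma^{-2K_1}\ge10\varepsilon$, and let $L=\min\{\lfloor\ln\Gamma\rfloor,\lfloor n/(4r)\rfloor\}$. Use Section 5 with $\sigma$ replaced by $0$, all $S_p=\{0,\dots,\Gamma\}$, and all weights equal to one. Pad the dimension to $n$.

The samples now come from the initial state. At time $t_j$, the outputs read block $t_j$ (modulo $2L+1$) of the initial value of $\xi^1$, multiplied by $e^{-t_j}/2$. These blocks are distinct. Hence there is an affine map $Y\mapsto x(Y)$ giving outputs $\theta+\delta\eta_a$ with samples $Y$. For $|Y|_\infty\le2\Gamma$, one has $|\eta|+|\dot\eta|\le K\Gamma^{21/2}$ and $|x(Y)|\le1$.

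By Lemma 5.3, $\mathcal V(Y)\doteq\delta^{-2}V(x(Y))$ lies in $[0,\Gamma]$ on this cube. It is at least $rL-0.1$ on $\{0,\dots,\Gamma\}^{rL}$, and at most $rL-0.9$ wherever some coordinate lies in $\frac12+\mathbb Z$. After the same scaling, the permitted error is at most $0.1$.

For (a), suppose one quadratic attains the maximum at two distinct points $Y,Y'$ of $\{0,\dots,\Gamma\}^{rL}$. Let $v=(Y'-Y)/(2|Y'-Y|_\infty)$. At the successive collinear points $Y-v,\ Y,\ Y+v,\ Y'$, the scaled quadratic is alternately below and above $rL-\frac12$. This is impossible, so there are at least $(\Gamma+1)^{rL}$ terms.

For (b), suppose $d<rL$. Then the linear forms are constant along $x(sv)$, $s\in\mathbb R$, for some $v$ with $|v|_\infty=\frac12$. Thus $\mathcal V(sv)$ is within $0.1$ of a quadratic $\chi(s)$ for $|s|\le\Gamma$. It follows that

$$\chi(\Gamma)+\chi(-\Gamma)-2\chi(0)=\Gamma^2\big(\chi(1)+\chi(-1)-2\chi(0)\big)\le-\Gamma^2,$$

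which contradicts $0\le\mathcal V\le\Gamma$. Since $rL\ge d_\varepsilon/K$ and $\Gamma\ge\varepsilon^{-1/K}$, both assertions follow. ∎

Lastly, we return to the class of [12]. A *switched instance* is defined like an instance, except that the problem is (1.1) with $r=2$, $\sigma=0$, linear $f^m$, and positive definite quadratic forms $\ell^m$. The constants in (A) are now $c_A=\frac12$, $c_\sigma=\frac1{10}$ and $c_D=\kappa=10$. Note that $M\le1/\varepsilon$.

**Theorem 6.3.** *Assume ETH. For some $c>0$, no deterministic algorithm solves all switched instances in time $O(\varepsilon^{-c\log(1/\varepsilon)})$.*

*Proof.* Take $\Omega$ and $\mathsf R$ from Section 5.2 with blocks of length one, and let $b$ be the coordinate vector of block $0$. The small parameters $\tau$ and $\delta$ will be chosen anew.

Let $y=C\xi=\xi^0$ be the uncontrolled signal $\frac12(e^{-t},e^{-2t})$. Let $\dot\xi^1=(\Omega-I)\xi^1+bv$, starting from zero, and let $\ell^m=3|y|^2+(\xi^1)^\top\mathsf R\xi^1+g^m(y)$. There is an idle mode with $v=g=0$. For $1\le j\le L$ and $s\in S_j$, there is a mode $(j,s)$ with

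$$v=\frac{\delta se^j}{\tau}y_1,\qquad g=e^{-2L}\big[\tau^2y_1^2-(e^jy_2-y_1)^2\big]-\frac{\delta^2(1+\lambda\Delta_{jj})s^2e^{2j}}\tau y_1^2 .$$

For small $\tau$, and $\delta$ small relative to $\tau/\Gamma^2$, the assumptions hold with room to spare.

Let $a_j(t)$ be the first term of $g$ along the signal $y$. It is positive exactly on the window $I_j=\{t:|e^{j-t}-1|<\tau\}$, and the windows are disjoint. Call $\mu$ *regular* if it uses modes $(j,\cdot)$ on each $I_j$ and is idle elsewhere. Every payoff has the form

$$V_0-\mathcal L(\mu)+\delta^2\mathcal P(\mu),\qquad V_0=3\|y\|^2+\sum_j\int_{I_j}a_j\,dt .$$

Here $\mathcal L\ge0$ vanishes for regular $\mu$, and $\mathcal P$ is independent of $\delta$ and bounded by $(\Gamma/\tau)^{O(1)}$.

A mode violating regularity at time $t$ contributes to $\mathcal L$ at rate at least $\min_j|a_j(t)|$. At distance $\delta$ or more from the window endpoints, this is at least $\tau\delta e^{-2t}/(K\Gamma^2)$. So, if $\mu$ does as well as some regular control, its violations have measure at most $(\Gamma/\tau)^{O(1)}\delta$ with respect to $e^{-2t}dt$. By (2.4), correcting them changes $\mathcal P$ by at most $(\Gamma/\tau)^{O(1)}\delta^{1/2}$.

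Now let $\mu$ be regular. Let $s_j$ be the label in use at a uniformly random time in $I_j$, chosen independently for each $j$, and let $\bar s=\mathbb Es$. One has

$$\int_0^\infty(\xi^1)^\top\mathsf R\xi^1dt=\tfrac12\iint v_tv_{t'}\,e^{-|t-t'|}\,b^\top e^{\Omega(t-t')}\mathsf Rb\ dt\,dt' .$$

The kernel is Lipschitz, and by (5.4) it equals $(I-\lambda Q)_{ij}$ at $(t,t')=(i,j)$. Also $|I_j|=2\tau(1+O(\tau))$. Hence, up to an error $\Gamma^{O(1)}\tau$,

$$2\mathcal P(\mu)=\bar s^\top(I-\lambda Q)\bar s-\sum_j(1+\lambda\Delta_{jj})\mathbb Es_j^2=-\sum_j\operatorname{Var}s_j-\lambda\,\mathbb E\,\mathcal E(s),$$

where we used that $Q$ has zero diagonal. The last expression attains zero if $\min\mathcal E=0$, and is at most $-\lambda$ if $\min\mathcal E\ge1$.

Choose $\tau$, and then $\delta$, as fixed negative powers of $\Gamma$ so that both errors are below $\lambda/20$. The values in the two cases are then separated by $\lambda\delta^2/4$, and $V_0$ is explicitly computable. Rounding, and choosing $q=\lfloor N^{1/4}\rfloor$, one concludes as in Theorem 6.1(a). ∎

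## 7. Future directions.

*Fixed nonlinearities.* The hard functions $\phi_a$ depend on $\varepsilon$, and their second derivatives are not uniformly bounded. The lower bounds do not determine the cost of one fixed saturation, or of one on/off gain.

*Stiff problems.* Theorem 3.5 gives reduced dimension $O(r\log^2(1/\varepsilon))$ with no bound on $|A|$. We have not determined the computational complexity of that class.

*Implementation.* The grid in Section 4 was chosen for ease of analysis. The constants are large, and we report no numerical tests. Any HJB solver may be applied to the reduced PDE. In the switched case the reduced Hamiltonian is again a maximum of quadratic forms, though with indefinite costs, so Riccati propagation with pruning is a natural candidate.

## Appendix A (proof of Theorem 3.5).

The bound on $|A|$ entered the proof of Theorem 3.4 only through (3.4). We obtain (3.4) by rational Krylov interpolation (cf. [3]), with geometrically spaced nodes as in Newman [14].

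Let the range of $U$ be spanned by the columns of $(2^jI-F^\top)^{-i}G^\top$, for $|j|\le l$ and $1\le i\le l$. Then $d\le2rl(2l+1)$. The Laplace transform of $E$ is

$$\widehat E(s)=G(sI-F)^{-1}-GU(sI-\bar F)^{-1}U^\top .$$

Fix $s=2^j$, and let $X_i=G(sI-F)^{-i}$. For $1\le i\le l$ one has $X_i=X_iUU^\top$, and so $X_iU(sI-\bar F)=X_{i-1}U$. Thus $X_i=GU(sI-\bar F)^{-i}U^\top$, and $\widehat E$ has a zero of order at least $l$ at $2^j$.

Since $|\Sigma P|\le c_A-\alpha$, the numerical ranges of $F$ and $\bar F$ lie in $\{\operatorname{Re}s\le-\alpha,\ |\operatorname{Im}s|\le K|\operatorname{Re}s|\}$. Hence there is $\chi\in(\frac12,1)$, depending only on the constants in (A), such that $|\widehat E(s)|\le K/(1+|s|)$ on the sector $|\arg s|<\pi/(2\chi)$. The map $s\mapsto s^\chi$ takes this sector onto the right half-plane. The Schwarz lemma therefore gives

$$|(1+s)\widehat E(s)|\le K\left|\frac{s^\chi-2^{j\chi}}{s^\chi+2^{j\chi}}\right|^{\,l}.$$

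For imaginary $s$ with $2^{-l}\le|s|\le2^l$, choose $2^j$ within a factor two of $|s|$. The quotient then has modulus at most $e^{-1/K}$. For $|s|<2^{-l}$, use the bound $|\widehat E'|\le K$ on the imaginary axis. For $|s|>2^l$, use $|\widehat E(s)|\le K/(1+|s|)$. In all cases,

$$|\widehat E(s)|\le Ke^{-l/K}(1+|s|)^{-3/4},\qquad\operatorname{Re}s=0 .$$

Plancherel's theorem yields (3.4). ∎

## Appendix B (proof of Lemma 5.1).

Embedding a sparse formula in a small network with a large alphabet is a familiar device (cf. Marx [11]). Here the network must be translation invariant, and we can afford to lose only a constant factor.

*Routing.* The nodes are the elements of $\mathbb Z_k$. Let $e_l=l$ for $0\le l<q$, and $e_l=(l-q)q$ for $q\le l<2q$. The link $(i,l)$ leads from $i$ to $i+e_l$. Call it short if $l<q$, and long otherwise. Each ordered pair of nodes is joined by exactly one *route*, consisting of a short link followed by a long link.

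Distribute the variables evenly among the nodes. The variables at any node then have at most $h=3\lceil N/k\rceil$ occurrences. Place the clauses at nodes one at a time, giving each literal its own copy of the route from its variable to its clause. Call a link *full* if it already carries at least $\Lambda=\lceil10h/q\rceil$ routes.

Fix a source $i$. Its short links carry at most $h$ routes altogether. So at most $q/10$ of them are full, and these block at most $k/10$ destinations. The long links usable from $i$ begin at $i,\dots,i+q-1$, and carry only routes from fewer than $2q$ sources. So at most $2qh/\Lambda\le k/5$ of them are full, and each blocks one destination.

The literals of a clause therefore block at most $9k/10$ nodes, and the clause can be placed without using a full link. At the end, each link carries at most $b=\Lambda+2$ routes.

*Chinese remaindering.* Since $b\ge30N/q^3\ge30\log q$, Chebyshev's estimate provides $2q$ distinct primes $\pi_l\in(2^b,2^{b+1})$. Their product $Z$ satisfies $\log Z\le2q(b+1)=O(N/k)$.

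Give node $i$ an integer $z_i\in[0,Z)$. We read the low binary digits of $z_i\bmod\pi_l$ as the truth values carried by the routes on link $(i,l)$. Every assignment of values to the links arises in this way.

Let $\iota_l\in[0,Z)$ be $1$ modulo $\pi_l$ and $0$ modulo the other primes. Define a circulant integer matrix $H$ by

$$(Hz)_j=z_j+Z\sum_l\iota_l\,z_{j-e_l}.$$

Then $|H|\le Z^3$ and $0\le(Hz)_j<Z^4$. The single number $v_j=(Hz)_j$ determines the values on all links leaving or entering $j$, because

$$v_j\bmod Z=z_j,\qquad\lfloor v_j/Z\rfloor\equiv z_{j-e_l}\pmod{\pi_l}.$$

Let $\mathcal A_j$ consist of the integers in $[0,Z^4)$ whose values, decoded by this rule, pass three tests:

- Routes starting from the same variable at $j$ carry the same value.
- Routes changing links at $j$ keep their value.
- Every clause at $j$ is satisfied by the arriving values.

Adjoin the unattainable value $Z^4$, so that $\mathcal A_j$ is nonempty. The formula is satisfiable if and only if $Hz\in\prod_j\mathcal A_j$ for some $z$. The primes and the sets $\mathcal A_j$ are found by enumeration in time $2^{O(N/k)}$. Polynomial factors in $N$ are absorbed, since $N\le(N/k)^3$.

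*Toeplitz form.* For $z,z'\in\{0,\dots,Z-1\}^k$ and $v\in\prod_j\mathcal A_j$, let

$$\tfrac12\mathcal E=(1+Z^6)|z-z'|^2+(v-Hz)^\top(v-Hz').$$

The last term is at least $-\frac14|H(z-z')|^2$. Thus $\frac12\mathcal E\ge|z-z'|^2$, while $\frac12\mathcal E=|v-Hz|^2$ when $z=z'$. So $\mathcal E$ is a nonnegative integer, and it vanishes exactly when $z=z'$ and $v=Hz$.

The symmetric matrix of $\mathcal E$ has integer entries of modulus at most $\Gamma\doteq Z^7$. Its three diagonal blocks are multiples of the identity, and its off-diagonal blocks are circulant. Place $z$, $z'$ and $v$ in positions $1,\dots,k$, then $2k+1,\dots,3k$, and then $6k+1,\dots,7k$. Let $S_p$ be the corresponding range at these positions, and $\{0\}$ elsewhere.

The index differences for the three pairs of blocks lie in the disjoint intervals $(k,3k)$, $(3k,5k)$ and $(5k,7k)$. Differences within a block are smaller than $k$. Hence one symmetric Toeplitz matrix $Q$ with zero diagonal supplies all the off-diagonal coefficients. Taking $\Delta$ to be the diagonal part completes the proof. ∎
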